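# The CoT Information Matrix: Nearly Matching Bounds on the Value of Chain-of-Thought Supervision

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many chain-of-thought (CoT) examples does a given learning problem require? Altabaa, Montasser and Lafferty (2025) placed the answer between $1/\mathcal I(\epsilon)$ and roughly $d/\mathcal I(\epsilon)$, where $\mathcal I$ is their CoT information and $d$ is the dimension of the model. This paper reduces the gap from $d$ to $\sqrt{\log d}$ for smooth autoregressive models with continuous prompts, under transversality and identifiability conditions. The governing quantity is a matrix $J$, obtained from a fixed-point equation, that plays the role of Fisher information for noiseless discrete traces. It determines an explicit constant $\rho$ such that, as $\epsilon\to0$, $O(\rho/\epsilon)$ examples suffice for end-to-end error $\epsilon$, and every learner needs $\Omega(\rho/(\epsilon\sqrt{\log d}))$ at almost every target. The factor $\sqrt{\log d}$ cannot be removed from this formula. The same formula covers partial traces, mixtures of traces and bare answers, and distribution shift. The upper bound is attained by sampling a consistent hypothesis uniformly, whereas an arbitrary consistent hypothesis can be worse by a factor of nearly $\sqrt d$.

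## 1 Introduction

Reasoning traces cost more to collect than final answers, so one would like to know how many answers a trace is worth. Altabaa, Montasser and Lafferty (2025), henceforth AML, approached this through the *CoT information* $\mathcal I(\epsilon)$. It measures how quickly traces expose the best-hidden hypothesis whose answers have error above $\epsilon$. They proposed $\mathcal I(\epsilon)/\epsilon$ as the value of a trace.

A small example shows what this leaves open. Suppose the task is to decide whether a number in the prompt is below an unknown total. The trace itemizes the total in $N$ different ways, with three unknown items each, and compares every item with a further number in the prompt. Any error in the total must show up in all $N$ itemizations, so $\mathcal I(\epsilon)\approx N\epsilon$. But the items add $2N$ unknown parameters. The lower bound of AML is therefore of order $1/(N\epsilon)$, while their upper bound is no better than the $1/\epsilon$ available without traces. We will see that the correct order is $1/(\sqrt N\epsilon)$, up to $\sqrt{\log N}$.

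The general difficulty is that a trace informs the learner about many parameters at once, and only some combinations of them affect the answer. Classical statistics accounts for such nuisance parameters by inverting the Fisher information matrix. Deterministic tokens have no Fisher information, because the likelihood is an indicator function.

We give a substitute. Let $\mu$ describe the normals, in parameter space, of the decision boundaries that the trace reveals. Let $\nu$ describe those that change the answer. Define $J$ and $\rho$ by

$$
J=\int\frac{aa^\top}{\sqrt{a^\top J^{-1}a}}\,d\mu(a),\qquad \rho=\int\sqrt{a^\top J^{-1}a}\;d\nu(a).
$$

Our main results show that, at constant confidence and as $\epsilon\to0$, the optimal sample size satisfies

$$
\frac{c}{\sqrt{\log(ed)}}\cdot\frac{\rho}{\epsilon}\;\le\;m(\epsilon)\;\le\;C\cdot\frac{\rho}{\epsilon},
$$

with universal constants $c,C$. These bounds hold for each model and prompt distribution separately.

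**Organization.** Section 2 sets up the model. Section 3 introduces $J$ and proves the inequality behind the upper bound. Sections 4 and 5 state the upper and lower bounds for learning. Section 6 gives examples and shows that the logarithm is necessary. Section 7 discusses consequences and related work. The remaining proofs are in the appendix.

## 2 Preliminaries: Smooth Chain-of-Thought Classes

**Definition 1 (Smooth CoT class).** Let $\Theta\subset\mathbb R^d$ be compact with nonempty interior, and let $\mathcal V$ be a finite vocabulary. For each prefix $\pi\in\mathcal V^{<T}$ and token $c\in\mathcal V$, let the logit $\ell_{\pi,c}(\theta,x)$ be continuously differentiable on $\mathbb R^d\times\mathbb R^n$. A trace in $\mathcal V^T$ is *greedy* at $(\theta,x)$ if each token maximizes the logit given its prefix. The hypothesis $\theta$ outputs a greedy trace $z_\theta(x)$, with a fixed rule for ties, and the answer $y(z_\theta(x))$, for a fixed map $y$.

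This includes greedy decoding from softmax transformers with smooth activations and vector-valued prompts.

***Supervision and risk.*** A *source* is a pair $(p,\psi)$, where $p$ is a continuous, compactly supported density on $\mathbb R^n$ and $\psi$ is a map on traces. It produces examples $(x,\psi(z_\theta(x)))$ with $x\sim p$. CoT supervision is $\psi=\mathrm{id}$, and end-to-end supervision is $\psi=y$.

Each of the $m$ training examples is drawn independently from one of finitely many sources. Source $j$ is used with probability $\lambda_j$, and its index is shown to the learner. The end-to-end risk of a predictor $f$ is

$$
L_\theta(f)=\Pr_{x\sim p_{\rm test}}\big[f(x)\ne y(z_\theta(x))\big],
$$

where $(p_{\rm test},y)$ is also a source. We write $L_\theta(\theta')$ for the risk of the answers of $\theta'$. The *basic setting* has the single training source $(p_{\rm test},\mathrm{id})$.

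***Decision boundaries.*** Let $K$ be the union of the supports of all the sources. Take a pair $P=\{z,z'\}$ of distinct traces, listed in a fixed order. If they have longest common prefix $\pi$ and next tokens $c,c'$, put $g_P=\ell_{\pi,c}-\ell_{\pi,c'}$. At an interior point $\theta$ of $\Theta$ we impose two transversality conditions.

- **(R1)** If $x\in K$ and $g_P(\theta,x)=0$, then $\nabla_xg_P(\theta,x)\neq0$.
- **(R2)** The prompts in $K$ with three or more greedy traces have zero $(n-1)$-dimensional Hausdorff measure.

Let $\sigma_P$ be surface measure on $\{x\in K:g_P(\theta,x)=0\}$, divided by $|\nabla_xg_P|$. Let $B_P$ be the set of prompts whose greedy traces are exactly the two in $P$.

**Definition 2 (Boundary measures and regular targets).** The *boundary measure* of a source is the finite measure on $\mathbb R^d\setminus\{0\}$ given by

$$
\mu_{p,\psi}(A)=\sum_{P=\{z,z'\}:\ \psi(z)\ne\psi(z')}\ \int_{B_P}\mathbf 1\{\nabla_\theta g_P(\theta,x)\in A\}\,p(x)\,d\sigma_P(x).
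$$

Put $\mu=\sum_j\lambda_j\mu_{p_j,\psi_j}$ and $\nu=\mu_{p_{\rm test},y}$. The target $\theta$ is *regular* if $\nu\neq0$, (R1) and (R2) hold, and the following identifiability condition holds.

- **(R3)** The support of $\mu$ spans $\mathbb R^d$. For each $\theta'\in\Theta\setminus\{\theta\}$, with positive probability a training example generated by $\theta$ matches no greedy trace of $\theta'$.

Write $\|u\|_\mu=\int|\langle a,u\rangle|\,d\mu(a)$, and likewise for other measures. In the basic setting, the CoT information of AML is

$$
\mathcal I(\epsilon)=\inf\big\{-\log\Pr[z_{\theta'}(x)=z_\theta(x)]\ :\ L_\theta(\theta')>\epsilon\big\}.
$$

**Lemma 1.** *At a regular target, each of the sources satisfies*

$$
\Pr_{x\sim p}\big[\psi(z_{\theta+u}(x))\ne\psi(z_\theta(x))\big]=\|u\|_{\mu_{p,\psi}}+o(|u|).
$$

*In the basic setting, $\mathcal I(\epsilon)/\epsilon\to\kappa:=\inf\{\|u\|_\mu:\|u\|_\nu=1\}$ as $\epsilon\to0$.*

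### 2.1 Interlude: Why the gap needs a structural assumption

Table 1 compares the bounds. AML also prove a Fano bound that grows with a packing number. It requires a noisy channel, so it does not apply here.

| Analysis | Upper bound | Lower bound |
|---|---|---|
| CoT information (AML) | $\tilde O\big(d_{\rm VC}/(\kappa\epsilon)\big)$ | $\Omega\big(1/(\kappa\epsilon)\big)$ |
| CoT information matrix | $O(\rho/\epsilon)$ | $\Omega\big(\rho/(\epsilon\sqrt{\log ed})\big)$ |

*Table 1: Sample complexity at constant confidence as $\epsilon\to0$. Here $d_{\rm VC}$ is the VC dimension of the CoT loss class.*

For arbitrary classes, no function of the pairwise disagreement probabilities can close the gap in the first row. Let $\theta\in\mathbb F_2^d$. Let the prompt consist of independent variables $r\sim\mathrm{Unif}(\mathbb F_2^d)$, $b\sim\mathrm{Ber}(1/2)$ and $c\sim\mathrm{Ber}(3\epsilon)$, and let the answer be $c\theta_1$. The traces $b\theta$ and $\langle\theta,r\rangle$ give identical pairwise disagreement probabilities.

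The first trace identifies $\theta$ from $O(1)$ examples. The second needs $\Omega(d)$ examples when $\epsilon\le1/(100d)$. Indeed, among $d/2$ examples it is unlikely that any has $c=1$ or that the vectors $r$ span $e_1$, and otherwise nothing is learned about a uniformly random $\theta_1$.

For smooth classes, we will find that pairwise disagreement probabilities do suffice.

## 3 Key Idea: The CoT Information Matrix

In this section $\mu$ is any finite, boundedly supported measure on $\mathbb R^d\setminus\{0\}$ whose support spans $\mathbb R^d$. For $S\succ0$ put

$$
|a|_S=\sqrt{a^\top Sa},\qquad A_\mu(S)=\int\frac{aa^\top}{|a|_S}\,d\mu(a).
$$

**Definition 3 (CoT information matrix).** Let $\Sigma\succ0$ solve $\Sigma^{-1}=A_\mu(\Sigma)$. The *CoT information matrix* is $J=J(\mu)=\Sigma^{-1}$. The *risk constant* is $\rho=\rho(\mu,\nu)=\int|a|_\Sigma\,d\nu(a)$.

To interpret the equation, suppose the learner's uncertainty has covariance $\Sigma$. A boundary with normal $a$ cuts the uncertain region at a rate proportional to $|a|_\Sigma$. Such a cut resembles a measurement of $\langle a,\theta\rangle$ with noise $|a|_\Sigma$, which contributes precision $aa^\top/|a|_\Sigma^2$. The equation asks that these contributions add up to $\Sigma^{-1}$. In convex geometry it is the equation for the $\ell_1$ Lewis position (Lewis, 1978).

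### 3.1 Properties of the CoT information matrix

**Lemma 2.**

1. *The solution $\Sigma$ exists and is unique, and $\int|a|_\Sigma\,d\mu=d$.*
2. *If $S\succ0$, $\gamma>0$ and $S^{-1}\succeq\gamma A_\mu(S)$, then $S\preceq\gamma^{-2}\Sigma$.*
3. *$J(c\mu)=c^2J(\mu)$, and $\mu'\geq\mu$ implies $J(\mu')\succeq J(\mu)$.*
4. *The Gaussian $\zeta\sim N(0,\Sigma)$ has the largest entropy among centered Gaussians with the same value of $\mathbb E\|\zeta\|_\mu$. Moreover,*

$$
\frac1\kappa\ \le\ \rho=d\cdot\frac{\mathbb E\|\zeta\|_\nu}{\mathbb E\|\zeta\|_\mu}\ \le\ \frac d\kappa .
$$

By Property 4 and Lemma 1, $\rho$ is determined by pairwise disagreement probabilities. The CoT information compares the two risks in the worst direction, and $\rho$ compares their averages under a particular Gaussian. The two ends of the displayed inequality correspond to the two bounds of AML.

### 3.2 The shape of the consistency set

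Let $V_m\subset\Theta$ be the set of parameters that reproduce all $m$ training examples. Let $\Pi$ be a Poisson process of pairs $(a,t)\in\mathbb R^d\times\mathbb R$ with intensity $d\mu(a)\,dt$, each pair standing for the hyperplane $\{u:\langle a,u\rangle=t\}$. The *zero cell* $Z$ is the cell of this arrangement that contains the origin. Let $U$ be a uniform point of $Z$.

**Lemma 3.** *The diameter of $Z$ has exponential tails. At a regular target, $V_m$ and $Z$ can be coupled so that $\mathrm{vol}\big(m(V_m-\theta)\,\triangle\,Z\big)\to0$ in probability.*

We will use the following standard consequence of stationarity.

**Lemma 4 (Re-rooting).** *Given $\Pi$, let $X,X'$ be independent uniform points of $Z$. The translated arrangement $\Pi-X$ has the law of $\Pi$, and $X'-X$ has the law of $U$.*

*Proof.* We have $u\in Z(\Pi)$ if and only if $-u\in Z(\Pi-u)$, and then the two cells have equal volume. For $F\ge0$, stationarity gives

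$$
\mathbb EF(\Pi-X)=\int\mathbb E\frac{F(\Pi-u)\mathbf 1\{u\in Z\}}{\mathrm{vol}Z}\,du=\int\mathbb E\frac{F(\Pi)\mathbf 1\{-u\in Z\}}{\mathrm{vol}Z}\,du=\mathbb EF(\Pi).
$$

Also, $X'-X$ is uniform in the zero cell of $\Pi-X$. ∎

The first main inequality has a short proof, which also shows where the fixed-point equation comes from.

**Result 1 (Covariance of the zero cell).** *In every dimension and for every $\mu$, we have $\mathbb E[UU^\top]\preceq4J^{-1}$.*

*Proof.* Let $C(Z)$ be the covariance of the uniform distribution on $Z$, and let $S=\mathbb E\,C(Z)$. This matrix is finite and positive definite, and $\mathbb E[UU^\top]=2S$ by Lemma 4. We compute in two ways how much $S$ decreases when hyperplanes are added.

Superpose an independent process $\Pi'$ with intensity $\eta\,d\mu\,dt$, and let $Z'\subset Z$ be the cell of $\Pi\cup\Pi'$ that contains $X$. By Lemma 4 and scaling, $\mathbb E\,C(Z')=S/(1+\eta)^2$.

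Now condition on both processes and fix $v\in\mathbb R^d$. By the law of total variance, the expected decrease of $v^\top Cv$ is the variance of $\mathbb E[\langle v,X\rangle\mid Z']$, which is nonnegative. If exactly one new hyperplane $(a,t)$ cuts $Z$, this variance equals $k^2/(p(1-p))$, where

$$
p=\Pr[\langle a,X\rangle>t\mid Z],\qquad k=\mathrm{Cov}\big(\langle v,X\rangle,\mathbf 1\{\langle a,X\rangle>t\}\mid Z\big).
$$

Let $W$ be the $d\mu\,dt$ measure of the hyperplanes that cut $Z$. Keeping only the event of exactly one cut, and reading $0/0$ as $0$, we get

$$
\big(1-(1+\eta)^{-2}\big)\,v^\top Sv\ \ge\ \eta\,\mathbb E\Big[e^{-\eta W}\iint\frac{k^2}{p(1-p)}\,dt\,d\mu\Big].
$$

Divide by $\eta$ and let $\eta\downarrow0$. Monotone convergence gives

$$
2v^\top Sv\ \ge\ \int\mathbb E\int\frac{k^2}{p(1-p)}\,dt\,d\mu(a).\tag{1}
$$

For each $a$,

$$
\mathbb E\int k\,dt=v^\top Sa,\qquad \mathbb E\int p(1-p)\,dt=\tfrac12\mathbb E|\langle a,X-X'\rangle|\le\frac{|a|_S}{\sqrt2}.
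$$

Apply Cauchy–Schwarz to (1), jointly in $(Z,t)$:

$$
2v^\top Sv\ \ge\ \sqrt2\int\frac{(v^\top Sa)^2}{|a|_S}\,d\mu(a)=\sqrt2\,v^\top SA_\mu(S)Sv .
$$

Hence $S^{-1}\succeq A_\mu(S)/\sqrt2$, and Lemma 2(2) gives $S\preceq2\Sigma$. ∎

## 4 Guarantees for Uniform Consistency: Upper Bounds

The *uniform consistency rule* returns a point $\hat\theta$ drawn uniformly from $V_m$, or any consistent point if $V_m$ has volume zero. It needs no knowledge of $J$ or of the training and test densities.

**Result 2 (Upper bound).** *At every regular target, $m\,L_\theta(\hat\theta)$ converges in distribution to $\|U\|_\nu$, and $(\mathbb E\|U\|_\nu^2)^{1/2}\le2\rho$. Hence, for every $t>0$,*

$$
\limsup_{m\to\infty}\ \Pr\Big[L_\theta(\hat\theta)\ge\frac{t\rho}{m}\Big]\le\frac4{t^2}.
$$

*In particular, for all sufficiently small $\epsilon$, any $m\ge7\rho/\epsilon$ gives error at most $\epsilon$ with probability at least $0.9$.*

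*Proof.* By Lemma 3, $m(\hat\theta-\theta)$ converges in distribution to $U$. Lemma 1 then gives the limit of the risk. By Minkowski's inequality and Result 1,

$$
(\mathbb E\|U\|_\nu^2)^{1/2}\le\int(\mathbb E\langle a,U\rangle^2)^{1/2}\,d\nu(a)\le2\rho .
$$

The tail bound follows from Markov's inequality. ∎

## 5 Information-Theoretic Lower Bounds

A two-point argument holds the nuisance parameters fixed, and yields only $1/\kappa$. A volume argument shows that $Z$ is spread out in many directions, but the answer may depend on just one. We need a bound that holds in *every* direction.

**Result 3 (A Cramér–Rao inequality for the zero cell).** *For every $\mu$ as in Section 3 and every $v\in\mathbb R^d$,*

$$
\Pr\left[|\langle v,U\rangle|\ \ge\ \frac{\sqrt{v^\top J^{-1}v}}{500\sqrt{\log(ed)}}\right]\ \ge\ \frac12 .
$$

The proof constructs a vector field that points mostly along $v$, is nearly tangent to every hyperplane, and has small divergence. By the divergence theorem, the mass of a cell carrying such a field cannot concentrate in a thin slab orthogonal to $v$.

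The field depends only on the distances to the hyperplanes, so it ignores which side of each hyperplane the point lies on. These sides are independent fair signs. As a result, all cross terms in the mean squared divergence vanish.

**Result 4 (Lower bound for all learners).** *Let $\mathcal A$ be any measurable learner. It may be randomized and improper, and it may know all the sources. Let $E$ be any measurable set of regular targets with positive volume. If $\theta$ is uniform on $E$ and $S_m$ is a sample of size $m$ generated by $\theta$, then*

$$
\liminf_{m\to\infty}\ \Pr\left[L_\theta(\mathcal A(S_m))>\frac{\rho(\theta)}{10^4\,m\sqrt{\log(ed)}}\right]\ \ge\ \frac16 .
$$

*The same inequality holds at almost every fixed $\theta\in E$, with $\limsup$ in place of $\liminf$.*

The set $E$ may be arbitrarily small and known to the learner. So the bound describes the difficulty of individual targets. Both results are proved in Appendix C.

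## 6 Examples

### 6.1 Itemized totals

Fix $k\ge2$. The parameters are a total $\theta_0$ and items $\theta_{ij}$, for $i\le N$ and $j\le k$, subject to $\sum_j\theta_{ij}=\theta_0$ for each $i$. Thus $d=N(k-1)+1$. Let $\Theta$ be a small ball in this space.

The prompt has independent coordinates $x_0,x_{ij}$ whose densities equal $1$ on the range of the parameters. The trace lists the bits $\mathbf 1\{x_{ij}<\theta_{ij}\}$ and ends with the answer $\mathbf 1\{x_0<\theta_0\}$. Every interior target is regular.

**Result 5 (Sharpness and separations).** *In this model, for fixed $k$ and $N\to\infty$:*

1. *$\kappa=N+1$ and $\rho\sim\sqrt{(k-1)/N}$. So $\rho$ is a factor of order $\sqrt d$ away from both $1/\kappa$ and $d/\kappa$.*
2. *The limit in $m$ of $m$ times the risk of the consistent hypothesis with the largest total is of order $N^{-1/k}$ in probability. This exceeds $\rho$ by a factor of order $d^{1/2-1/k}$.*
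3. *For $k=2$, $\|U\|_\nu=O_P(\rho/\sqrt{\log d})$. So the logarithm in Results 3 and 4 is necessary.*

Part 2 shows that under CoT supervision, the choice among consistent hypotheses can change the sample complexity by a power of the dimension.

The upper bound is also attained up to a constant in every dimension. For $\mu=\sum_i\delta_{e_i}$ and $\nu=\delta_{e_1}$, we have $\rho=1$, and the law of $\|U\|_\nu$ does not depend on $d$.

### 6.2 Linear steps with shared weights

Let each step output $\mathbf 1\{\langle\theta,f\rangle>s\}$, using its own independent feature vector $f$ and offset $s$ from the prompt. Assume $\mathbb E|f|=1$ and that $s$ has density $1$ on the relevant range. There are $T$ intermediate steps with rotation-invariant features in $\mathbb R^d$. The answer step has rotation-invariant features in the first $k$ coordinates. For $d\geq8$ and $k\le d/2$, Appendix B shows that

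$$
\rho\asymp\min\{k,\ d/T\},\qquad \kappa\asymp1+T\sqrt{k/d}.
$$

Learning from answers alone is a $k$-dimensional problem with risk constant $k$. A trace is therefore worth about $1+Tk/d$ answers. For $\sqrt{d/k}\ll T\le d/k$ the CoT information is large, yet no learner gains more than $O(\sqrt{\log d})$ from the traces.

## 7 Discussion and Related Work

### 7.1 Further consequences

***The value of a trace.*** In the basic setting, suppose the target is also regular under end-to-end supervision. Then $\rho(\nu,\nu)=d$. Up to a factor $O(\sqrt{\log ed})$ in either direction, one trace is worth $\mathbb E\|\zeta\|_\mu/\mathbb E\|\zeta\|_\nu$ answers. The exponent of $1/\epsilon$ does not change.

***Mixed supervision.*** With $m_1$ traces and $m_2$ bare answers in fixed proportion, Lemma 2(3) shows that the optimal error is $\rho(m_1\mu_{p,\rm id}+m_2\mu_{p,y},\,\nu)$, up to the same factor. For smooth classes this gives a two-sided counterpart to the mixed-supervision upper bound of AML.

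***Distribution shift and level of detail.*** Changing the test distribution changes only $\nu$. Shortening or summarizing the trace removes mass from $\mu$. Results 2 and 4 quantify both effects whenever the target remains regular.

### 7.2 Related work

The closest work is AML, which supplies the question and the idea of comparing trace disagreement with answer disagreement. Their simulations also use a uniformly random consistent hypothesis, though their guarantees are for an arbitrary one.

Joshi et al. (2025) bounded the sample complexity of autoregressive CoT learning. Hanneke, Mehalel and Moran (2026) removed its dependence on the trace length, and Li (2026) and Altabaa, Lafferty and Montasser (2026) studied optimal rates and learners. These bounds take the worst case over prompt distributions, so they do not determine the value of traces under a given one.

The uniform consistency rule is the Gibbs learner. When the training and test losses coincide, its error of order $d/m$ and its optimality within a factor of two are classical (Haussler, Kearns and Schapire, 1994). Amari (1993) derived a $d/m$ law for entropic loss from the scaling of the consistency set. The proof of Result 1 applies scaling to its covariance matrix.

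Poisson limits and the efficiency of Bayes estimators are well known for discontinuous likelihoods (Ibragimov and Has'minskii, 1981; Chernozhukov and Hong, 2004). Lemmas 1 and 3 are of this familiar kind. That theory leaves the risk as an implicit functional of the limit process. High-dimensional zero cells have been studied for isotropic normals, for example by O'Reilly (2020). To our knowledge, the comparison with the Lewis ellipsoid in Results 1 and 3, valid for all $\mu$ and all directions, is new.

Several tools are borrowed. Lemma 2(2) is the contraction argument of Cohen and Peng (2015). The integration by parts follows the van Trees inequality (Gill and Levit, 1995). The vector field is built from a regularized log-barrier Hessian, as in Dikin's method, and is analyzed by the leave-one-out resolvent technique of random matrix theory. The logarithm in Result 5(3) is the phenomenon found by Woodroofe (1972) for densities that vanish linearly at an endpoint.

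### 7.3 Conclusion and future work

For smooth CoT classes, one matrix determines the sample complexity for any test distribution and any mixture of supervision, up to $\sqrt{\log d}$.

The learning bounds are asymptotic for a fixed model, and we give no bound on how small $\epsilon$ must be. They assume continuous prompts, noiseless traces, and a parameterization with its symmetries removed. Section 2.1 shows that some structure is needed, but these conditions are unlikely to be the weakest possible. Finite-sample and agnostic versions remain open.

## A Proofs for Sections 2 and 3

### A.1 Proof of Lemma 2

Consider $\Phi(S)=2\int|a|_S\,d\mu-\log\det S$. Since the support of $\mu$ spans, the integral is at least $c\sqrt{\lambda_{\max}(S)}$ for some $c>0$. So $\Phi\to\infty$ when an eigenvalue tends to $0$ or $\infty$, and $\Phi$ has a minimizer $\Sigma\succ0$. Its first-order condition is $A_\mu(\Sigma)=\Sigma^{-1}$. Multiplying by $\Sigma$ and taking the trace gives $\int|a|_\Sigma\,d\mu=d$.

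For Property 2, let $\lambda$ be the least number with $S\preceq\lambda\Sigma$. Then $S^{-1}\succeq\gamma A_\mu(S)\succeq\gamma\lambda^{-1/2}\Sigma^{-1}$. Hence $\lambda\le\sqrt\lambda/\gamma$, that is, $\lambda\le\gamma^{-2}$. This argument works for any solution $\Sigma$, so taking $\gamma=1$ proves uniqueness.

For Property 3, scaling is immediate. If $\mu'\ge\mu$ has solution $\Sigma'$, then $\Sigma'^{-1}\succeq A_\mu(\Sigma')$, and so $\Sigma'\preceq\Sigma$.

For Property 4, use $\mathbb E|\langle a,\zeta\rangle|=\sqrt{2/\pi}\,|a|_\Sigma$. This gives the formula for $\rho$, and the entropy claim follows because $\Sigma$ minimizes $\Phi$. The bound $\rho\le d/\kappa$ follows from $\kappa\|\zeta\|_\nu\le\|\zeta\|_\mu$. Finally, $|\langle a,u\rangle|\le|a|_\Sigma|u|_J$ gives

$$
|u|_J^2=\int\frac{\langle a,u\rangle^2}{|a|_\Sigma}\,d\mu\le|u|_J\|u\|_\mu,\qquad\text{so}\qquad \|u\|_\nu\le\rho|u|_J\le\rho\|u\|_\mu .
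$$

Hence $\rho\ge1/\kappa$. ∎

### A.2 Proofs of Lemmas 1 and 3

*Preliminaries.* By (R1), $g_P(\theta,\cdot)$ can be used as a local coordinate near its zero set. Since $p$ is continuous, a change of variables shows that for $x\sim p$ and $h\downarrow0$,

$$
h^{-1}\Pr\big[(x,\ g_P(\theta,x)/h)\in\cdot\,\big]\ \longrightarrow\ p\,d\sigma_P\otimes dt\quad\text{vaguely.}\tag{2}
$$

A trace that is not greedy at a point is not greedy nearby. So the exceptional set in (R2) is compact. Given $\eta>0$, choose an open neighborhood $O$ of it with $\sigma_P(\overline O)\le\eta$ for all $P$.

The sets $(B_P\cap K)\setminus O$ are compact and disjoint. Choose disjoint open neighborhoods $O_P$ of them, with $\sigma_P$-null boundaries, and an open ball $\Theta_0\subset\Theta$ around $\theta$, such that:

- on $\Theta_0\times O_P$, only the two traces in $P$ can be greedy, so the sign of $g_P$ chooses between them;
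- for $x\in K$ outside $O$ and all the $O_P$, the trace is constant over $\Theta_0$.

The zero set of $g_P(\theta,\cdot)$ in $O_P$ lies in $B_P$, and it covers $B_P\cap K$ up to $\sigma_P$-measure $\eta$.

If the traces of $\theta$ and $\theta+u$ differ at $x$, then $|g_P(\theta,x)|\le C|u|$ for some $P$. Here and below, constants may depend on the model. By (2), the probability that the traces differ and $x\in O$ is at most $(C'\eta+o(1))|u|$. On $O_P$ we use the uniform expansion

$$
g_P(\theta+u,x)=g_P(\theta,x)+\langle\nabla_\theta g_P(\theta,x),u\rangle+o(|u|).\tag{3}
$$

*Distant parameters.* By (R3) and continuity, every $\theta'\ne\theta$ has a neighborhood that a single example excludes entirely with positive probability. Finitely many of these neighborhoods cover the complement in $\Theta$ of any open ball around $\theta$. So outside such a ball the probability of disagreeing with an example is bounded away from zero, and $V_m$ lies inside the ball with probability tending to one.

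*Proof of Lemma 1.* For a normal $a$, the values $t$ for which $t$ and $t+\langle a,u\rangle$ have different signs form an interval of length $|\langle a,u\rangle|$. Combine this with (2) and (3), sum over the pairs that $\psi$ separates, and let $\eta\to0$. This gives the expansion. The limit of $\mathcal I(\epsilon)/\epsilon$ follows, because $\|\cdot\|_\mu$ is a norm and distant parameters do not affect the infimum for small $\epsilon$. ∎

*Proof of Lemma 3.* Choose $d$ linearly independent points of the support of $\mu$. There are small balls $A_1,\dots,A_d$ around them and a constant $c>0$ such that

$$
\max_j\max\{\langle a_j^+,u\rangle,\ -\langle a_j^-,u\rangle\}\ge c|u|\qquad\text{for all }u\text{ and all }a_j^\pm\in A_j.\tag{4}
$$

For each $j$ and each sign of $t$, the least $|t|$ among points of $\Pi$ with $a\in A_j$ is exponentially distributed. By (4), $Z$ lies in the ball whose radius is $1/c$ times the largest of these $2d$ variables. This proves the first claim.

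For each example whose prompt $x_i$ lies in some $O_P$ and whose map $\psi$ separates $P$, put

$$
(a_i,t_i)=\big(\nabla_\theta g_P(\theta,x_i),\ -m\,g_P(\theta,x_i)\big).
$$

By (2) and the Poisson limit theorem, these points converge in law to a Poisson process with intensity $d\mu_\eta\,dt$. Apart from mass at $a=0$, which imposes no constraint in the limit, $\mu_\eta\le\mu$ and $\mu-\mu_\eta$ has mass $O(\eta)$. By (3), example $i$ is consistent with $\theta+u/m\in\Theta_0$ according to whether $\langle a_i,u\rangle-t_i$, plus a Taylor remainder, has the sign of $-t_i$.

First fix one $\eta$ with $\mu_\eta(A_j)>0$ for all $j$. Shrink $\Theta_0$ until the remainder is at most $c|u|/2$. By (4), $2d$ examples confine $m(V_m\cap\Theta_0-\theta)$ to a ball of radius $O_P(1)$. Distant parameters are excluded as above, so the same holds for $m(V_m-\theta)$.

Now fix a radius $R$ and take any $\eta$. On $|u|\le R$ the remainder tends to zero uniformly. With probability $1-O(R\eta)-o(1)$, neither the prompts in $O$ nor the hyperplanes of intensity $(\mu-\mu_\eta)\otimes dt$ affect this ball. Couple the finitely many remaining points so that they converge, by Skorokhod's theorem. Then the symmetric difference within the ball has volume tending to zero. Let $\eta\to0$ and then $R\to\infty$. ∎

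## B Calculations for the Examples

### B.1 Proof of Result 5

Here $\mu$ puts unit mass on each of the linear forms $u_0$ and $u_{ij}$, and $\nu$ puts unit mass on $u_0$.

*Part 1.* The minimum of $|u_0|+\sum|u_{ij}|$ subject to $u_0=1$ is $\kappa=N+1$. By uniqueness and symmetry, all the forms $u_{ij}$ have the same $\Sigma$-norm $b$, while $u_0$ has $\Sigma$-norm $\rho$. So $u^\top Ju=b^{-1}\sum u_{ij}^2+\rho^{-1}u_0^2$. Minimizing this subject to $u_0=1$, and using Lemma 2(1), gives

$$
\rho^{-2}=\frac N{kb}+\frac1\rho,\qquad Nkb+\rho=d.
$$

Thus $\rho\le1$ and $\rho^{-2}=N^2/(d-\rho)+1/\rho$, so $\rho\sim\sqrt{(k-1)/N}$.

*Part 2.* The consistency set confines each $\theta_{ij}$ and $\theta_0$ to an interval. After rescaling by $m$, the distances from the target to the upper endpoints converge to independent standard exponentials $E_{ij}$ and $E_0$. So the supremum of the consistent values of $u_0$ converges to $\min\{E_0,W_1,\dots,W_N\}$, where $W_i=\sum_jE_{ij}$. Since $\Pr[W_i\le w]\sim w^k/k!$ as $w\to0$, this minimum is of order $N^{-1/k}$.

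*Part 3.* Now $W_i$ has density $we^{-w}$. Let $w_0=N^{-1/2}$ and $\phi(w)=1/\max\{w,w_0\}$. Let $\hat h$ be the least solution of

$$
\sum_i\phi(W_i-h)=N\,\mathbb E\phi(W_1).
$$

The left side is continuous and nondecreasing in $h$. For $|h|\le w_0/2$, direct integration gives

$$
\frac d{dh}\mathbb E\phi(W_1-h)\asymp\log N,\qquad \mathbb E\phi(W_1-h)^2=O(\log N).
$$

Chebyshev's inequality gives $\Pr[|\hat h|>h]=O(1/(h^2N\log N))$ for $0<h\le w_0/4$. Hence $\hat h=O_P((N\log N)^{-1/2})$.

Re-rooting at $X\in Z$ replaces each $W_i$ by $W_i-X_0$, and so replaces $\hat h$ by $\hat h-X_0$. By Lemma 4, $\hat h-X_0$ has the law of $\hat h$. Since $X$ has the law of $U$, we conclude that $|U_0|=O_P((N\log N)^{-1/2})$. ∎

### B.2 Shared weights

Replacing a normal $a$ by $a/|a|$ and multiplying its weight by $|a|$ changes neither $J$, nor $\rho$, nor the law of the hyperplanes. So we may take $\mu=T\omega_d+\omega_k$ and $\nu=\omega_k$, where $\omega_j$ is the uniform probability measure on the unit sphere of the first $j$ coordinates. The estimate of $\kappa$ follows from $\|u\|_{\omega_j}\asymp|u_{\le j}|/\sqrt j$.

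By symmetry $\Sigma=\mathrm{diag}(\rho^2I_k,\,s^2I_{d-k})$. With $a\sim\omega_d$, the fixed-point equations are

$$
\rho^{-2}=\frac1{k\rho}+T\,\mathbb E\frac{a_1^2}{|a|_\Sigma},\qquad s^{-2}=T\,\mathbb E\frac{a_d^2}{|a|_\Sigma}.
$$

The first gives $\rho\le k$. Since $J(T\omega_d)=(T/d)^2I$, Lemma 2(3) gives $\rho\le d/T$.

For the converse, use $|a|_\Sigma\ge s|a_{>k}|$. The second equation gives $1/s\le T/(d-k)\le2T/d$. Writing $a=g/|g|$ for a standard Gaussian $g$,

$$
\mathbb E\frac{a_1^2}{|a_{>k}|}\le\mathbb E\frac{g_1^2}{|g_{>k}|^2}=\frac1{d-k-2}\le\frac4d .
$$

Therefore $\rho^{-2}\le1/(k\rho)+8(T/d)^2$, and $\rho\gtrsim\min\{k,d/T\}$. ∎

## C Proofs for Section 5: Lower Bounds

### C.1 Proof of Result 3

The statement is invariant under linear changes of coordinates, so assume $\Sigma=I$ and $|v|=1$. Normalize the normals as in Appendix B.2. Then $\mu$ lives on the unit sphere, $\int aa^\top d\mu=I$, and $\mu$ has total mass $d$.

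**Step 1: The vector field.** For $\tau>0$ and $\Pi=\{(a_i,t_i)\}$, define

$$
w(s)=\frac{\tau^2}{s^2+d^{-2}},\qquad G_\tau(u)=\Big(I+\sum_iw(\langle a_i,u\rangle-t_i)\,a_ia_i^\top\Big)^{-1},\qquad \xi(u)=G_\tau(u)v .
$$

Since $w$ is integrable and $|w'|\le dw$, the series and its derivative converge locally uniformly almost surely. The field $\xi$ is stationary, and $0\prec G_\tau\preceq I$. Write $G=G_\tau(0)$ and

$$
\Delta_v=1-\mathbb E\,v^\top Gv,\qquad \Delta(\tau)=\sup_{|v|=1}\Delta_v .
$$

For a unit vector $a$, define the random variables

$$
\alpha=a^\top Ga,\qquad\beta=a^\top Gv,\qquad q=\sqrt{d^{-2}+\tau^2\alpha},
$$

and put $\Psi=\int\mathbb E[\beta^2/q]\,d\mu(a)$.

**Step 2: Three identities.** We use the Mecke equation (Last and Penrose, 2017). For nonnegative or integrable $F$, it states that

$$
\mathbb E\sum_iF(a_i,t_i,\Pi)=\iint\mathbb E\,F\big(a,t,\Pi\cup\{(a,t)\}\big)\,dt\,d\mu(a).
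$$

By the Sherman–Morrison formula, adding the point $(a,t)$ replaces $Ga$ by $Ga/(1+w(t)\alpha)$. Here $1+w(t)\alpha=(t^2+q^2)/(t^2+d^{-2})$.

First, $I-G=\sum_iw(t_i)\,Ga_ia_i^\top$. Therefore

$$
\Delta_v=\int\mathbb E\int\frac{\tau^2\beta\langle a,v\rangle}{t^2+q^2}\,dt\,d\mu=\pi\tau^2\int\mathbb E\frac{\beta\langle a,v\rangle}q\,d\mu.\tag{5}
$$

Second, $I-G\succeq G-G^2=\sum_iw(t_i)\,Ga_ia_i^\top G$. Therefore

$$
\Delta_v\ \ge\ \int\mathbb E\int\frac{\tau^2\beta^2(t^2+d^{-2})}{(t^2+q^2)^2}\,dt\,d\mu\ \ge\ \frac\pi2\tau^2\Psi.\tag{6}
$$

Third, differentiating the inverse gives

$$
\operatorname{div}\xi(0)=\sum_iw'(t_i)\,(a_i^\top Ga_i)\,(a_i^\top Gv).
$$

Condition on all the pairs $(a_i,|t_i|)$. This fixes $G$, because $w$ is even. The signs of the $t_i$ remain independent and fair, and $w'$ is odd. So the cross terms in the square have mean zero. Using $\int t^2(t^2+q^2)^{-4}dt=\pi/(16q^5)$ and $\tau^2\alpha\le q^2$, and then (6),

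$$
\mathbb E(\operatorname{div}\xi(0))^2=\int\mathbb E\int\frac{4\tau^4t^2\alpha^2\beta^2}{(t^2+q^2)^4}\,dt\,d\mu\ \le\ \frac\pi4\Psi\ \le\ \frac{\Delta_v}{2\tau^2}.\tag{7}
$$

**Step 3: The field stays close to $v$.** Let $M=\sup_{|a|=1}\mathbb E[1/q]$. Apply Cauchy–Schwarz to (5), using $\int\langle a,v\rangle^2d\mu=1$ and then (6):

$$
\Delta_v^2\le\pi^2\tau^4\Psi M\le2\pi\tau^2\Delta_vM .
$$

Hence $\Delta(\tau)\le2\pi\tau^2M$.

We bound $M$ in terms of $\Delta$ at smaller scales. The matrix $\tau^2G_\tau(0)$ has the form $(\tau^{-2}I+H)^{-1}$ with $H$ independent of $\tau$, so it is increasing in $\tau$. For $y\le\tau$ this gives $q^2\ge y^2\,a^\top G_y(0)a$. By Markov's inequality,

$$
\Pr[q<y/2]\le\Pr\big[1-a^\top G_y(0)a>3/4\big]\le\tfrac43\Delta(y).
$$

Let $F(\tau)=\int_{2/d}^\tau\Delta(y)y^{-2}dy$, with $F(\tau)=0$ for $\tau\le2/d$. Since $q\ge1/d$,

$$
\mathbb E\frac1q=\int_{1/d}^\infty\frac{\Pr[q<s]}{s^2}\,ds\le\frac2\tau+\frac83F(\tau).
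$$

It follows that, for every $\tau>0$,

$$
\frac{\Delta(\tau)}{\tau^2}\le\frac{13}\tau+17F(\tau).\tag{8}
$$

Let $\tau\le1/34$. Integrating (8), and using that $F$ is nondecreasing, gives $F(\tau)\le13\log d+17\tau F(\tau)$. So $F(\tau)\le26\log d$, and

$$
\Delta(\tau)\le13\tau+442\,\tau^2\log d .
$$

From now on take $\tau=1/(100\sqrt{\log(ed)})$, so that $\Delta(\tau)\le1/5$.

**Step 4: The flux through the boundary is small.** At a point of the hyperplane $(a_i,t_i)$, the corresponding weight is $w(0)=\tau^2d^2$. At such a point,

$$
\tau^2d^2\langle a_i,\xi\rangle^2\le v^\top(G_\tau-G_\tau^2)v\le\tfrac14 .
$$

So the normal component of $\xi$ on $\partial Z$ is at most $1/(2\tau d)$ in absolute value.

By Lemma 4, $\Pr[\mathrm{dist}(X,\partial Z)<h]=\Pr[\min_i|t_i|<h]\le2dh$. Divide by $h$, let $h\downarrow0$, and apply Fatou's lemma to get $\mathbb E[\mathrm{area}(\partial Z)/\mathrm{vol}Z]\le2d$. With $\mathbf n$ the outer unit normal,

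$$
\mathbb E\Big[\frac1{\mathrm{vol}Z}\int_{\partial Z}|\langle\xi,\mathbf n\rangle|\Big]\le\frac1\tau.\tag{9}
$$

**Step 5: Integration by parts.** Let $\phi(s)=\max\{-r,\min\{r,s\}\}$. Given $\Pi$ and $X'$, apply the divergence theorem on $Z$ to the field $u\mapsto\phi(\langle v,u-X'\rangle)\,\xi(u)$. Divide by $\mathrm{vol}Z$ and take expectations. By Lemma 4, (7) and (9),

$$
\mathbb E\big[\mathbf 1\{|\langle v,X-X'\rangle|<r\}\,\langle v,\xi(X)\rangle\big]\ \le\ r\,\mathbb E|\operatorname{div}\xi(X)|+\frac r\tau\ \le\ \frac r\tau\Big(\frac1{\sqrt{10}}+1\Big).
$$

The variable $\langle v,\xi(X)\rangle$ lies in $[0,1]$ and has mean at least $4/5$. Since $X'-X$ has the law of $U$,

$$
\Pr\big[|\langle v,U\rangle|<r\big]\le\frac15+\frac{4r}{3\tau}.
$$

For $r=\tau/5$ the right side is less than $1/2$. ∎

### C.2 Proof of Result 4

Put $r=1/(500\sqrt{\log(ed)})$. At a regular target, define

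$$
Y=\frac1\rho\int|a|_\Sigma\,\mathbf 1\{|\langle a,U\rangle|\ge r|a|_\Sigma\}\,d\nu(a)\in[0,1].
$$

Result 3 gives $\mathbb EY\ge1/2$, so $\Pr[Y\ge1/4]\ge1/3$. Since $\|U\|_\nu\ge r\rho Y$,

$$
\Pr\big[\|U\|_\nu\ge r\rho/4\big]\ge1/3.\tag{10}
$$

The function $\rho$ is measurable on $E$, by Lemma 1 and Lemma 2(4). Splitting $E$ into countably many parts and applying Fatou's lemma, we may assume $\rho_0\le\rho<2\rho_0$ on $E$ for some $\rho_0>0$.

Let $\theta\in E$ be a Lebesgue density point of $E$. Then $m(E-\theta)$ fills every fixed ball up to vanishing volume, so Lemma 3 gives $\Pr_\theta[\hat\theta\in E]\to1$. Together with Result 2 and (10), this yields

$$
\liminf_{m\to\infty}\ \Pr_\theta\big[\hat\theta\in E,\ m\,L_\theta(\hat\theta)>r\rho_0/5\big]\ge1/3.\tag{11}
$$

Now draw $\theta$ uniformly from $\Theta$, and let $f=\mathcal A(S_m)$. Given the sample, $\theta$ and $\hat\theta$ are independent, uniform on $V_m$, and independent of $f$. The triangle inequality gives $L_\theta(\hat\theta)\le L_\theta(f)+L_{\hat\theta}(f)$. By exchangeability,

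$$
2\Pr\big[\theta\in E,\ m\,L_\theta(f)>r\rho_0/10\big]\ \ge\ \Pr\big[\theta,\hat\theta\in E,\ m\,L_\theta(\hat\theta)>r\rho_0/5\big].
$$

Almost every point of $E$ is a density point. So by (11) and Fatou's lemma, the right side has lower limit at least $\Pr[\theta\in E]/3$. Divide by $2\Pr[\theta\in E]$, and note that on $E$,

$$
\frac{r\rho_0}{10}>\frac{\rho(\theta)}{10^4\sqrt{\log(ed)}} .
$$

This proves the first claim.

For the second, suppose the pointwise upper limit were below $1/6$ on a subset of $E$ of positive volume. By the reverse Fatou lemma, the upper limit of the average over that subset would also be below $1/6$. This contradicts the first claim applied to the subset. ∎
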